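# Necessary and sufficient second order conditions for stable well-posedness in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let φ be an admissible function with φ(t) = o(t), and let f be a proper lower semicontinuous function on ℝⁿ having 0 as a proximal subgradient at x̄. We give a second order condition that is necessary and sufficient for stable local well-posedness of f at x̄ with respect to φ. It requires a generalized Hessian to be positive semidefinite and, at each small scale t, to be at least of order φ(t)/t² on a fixed proportion of each suitably shaped window. The generalized Hessian is built from proximal subgradients of a fixed level. For prox-regular, subdifferentially continuous functions it can be taken to be the regular coderivative of ∂f. One point in each window suffices if f is definable, or if φ(t) = t^q with q ≥ 2 and f belongs to a class containing all C^∞ functions. This replaces the sufficient condition of Zheng, Zhu and Ng by an exact one.

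*2020 Mathematics Subject Classification.* 90C31, 49K40, 49J52.

*Key words and phrases.* Stable well-posedness, Hölder tilt stability, second order subdifferential, metric regularity.

## 1. Introduction

The data of an optimization problem are seldom exact, and the simplest model of an error is a linear term. One therefore compares a proper lower semicontinuous function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ with its tilts $f_u:=f-\langle u,\cdot\rangle$. Poliquin and Rockafellar [11] called a local minimizer *tilt-stable* if it persists under small tilts as a locally unique minimizer that is Lipschitz in $u$. They proved the following.

**Theorem 1.1** ([11]). *Let $f$ be prox-regular and subdifferentially continuous at $(\bar x,0)\in\operatorname{gph}\partial f$. Then $\bar x$ is a tilt-stable local minimizer if and only if the second order subdifferential $\partial^2f(\bar x,0)$ is positive definite.*

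Tilt stability is equivalent to the uniform quadratic growth of Bonnans and Shapiro [1]; see [4]. Later characterizations use regular coderivatives [5, 9] and quadratic bundles [8], and Gfrerer [6] removed subdifferential continuity. Second order tests for variational convexity and its modulus appear in [6, 7, 10, 14]. All the moduli in these works are quadratic, so they do not describe the stability of the minimizer of $x^4$.

Zheng and Ng [18] studied Hölder stability, and Zheng and Zhu [19] allowed general rates. A nondecreasing function $\varphi:\mathbb R_+\to\mathbb R_+$ is *admissible* if it vanishes exactly at $0$. One says that *$f$ has stable local well-posedness at $\bar x$ with respect to $\varphi$ ($\varphi$-SLWP) if there are $r,\delta,\kappa,\tau>0$ and $\Theta:B(0,\delta)\to B(\bar x,r)$ with $\Theta(0)=\bar x$ and*

$$\varphi(\kappa\|x-\Theta(u)\|)\le\tau\big(f_u(x)-f_u(\Theta(u))\big)\quad\forall (x,u)\in B(\bar x,r)\times B(0,\delta).\tag{1.1}$$

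The most general second order criterion for this property that we know is due to Zheng, Zhu and Ng. It extends a result of [19] for convex functions.

**Theorem 1.2** ([20, Theorem 3.5 and Corollary 3.6]). *Let $\psi$ be a convex admissible function, and let $f$ be subdifferentially continuous and $\psi$-prox-regular at $(\bar x,0)\in\operatorname{gph}\partial f$. Assume that, for some $\kappa>0$,*

$$\kappa\|h\|^2\psi'_+\big(d(x,(\partial f)^{-1}(v-h))\big)\le\langle z,h\rangle\tag{1.2}$$

*whenever $(x,v)\in\operatorname{gph}\partial f$ is near $(\bar x,0)$, $h$ is near $0$ and $z\in\partial^2f(x,v)(h)$. Then $\partial f$ is metrically $\psi$-regular at $(\bar x,0)$. If $\partial f$ is also $\xi$-D-hypomonotone there, for an increasing $\xi$ with $\xi(0+)=0$, then $f$ has $\varphi$-SLWP at $\bar x$ for $\varphi(t)=\int_0^t\psi$.*

Condition (1.2) is far from necessary. If $f$ is differentiable at $\bar x$, it forces ordinary tilt stability, whatever $\psi$ is (Remark 3.10). In particular it fails for $x^4$.

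In this paper we find an exact condition for every admissible $\varphi$ with $\varphi(t)=o(t)$. Let $\mu(x,v)$ denote the lower bound of the generalized Hessian defined in Section 2. For a $C^2$ function it is the least eigenvalue of $\nabla^2f(x)$. Put $\varepsilon=\tau\varphi(\kappa t)/t^2$, and consider the subgradient pairs $(x',v')$ satisfying

$$\|x'-x\|\le t,\qquad\|v'-v\|\le\varepsilon t,\qquad\mu(x',v')\ge\varepsilon.\tag{1.3}$$

Theorem 3.6 states that $\varphi$-SLWP holds *if and only if* $\mu\ge0$ near $(\bar x,0)$ and, for some $\kappa,\tau>0$, the points $x'+v'/\varepsilon$ fill a fixed proportion of the ball $B(x+v/\varepsilon,t)$. Here $t$ is small and $(x,v)$ is any subgradient pair near $(\bar x,0)$. We assume only that $0$ is a proximal subgradient at $\bar x$, which holds at every local minimizer. Without prox-regularity and subdifferential continuity, the subgradients must be proximal subgradients of a fixed level.

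Theorem 3.8 shows that the existence of a *single* pair satisfying (1.3) can replace the density requirement when $f$ is definable, for instance semialgebraic. For $\varphi(t)=t^q$ with $q\ge2$, the same is true for $C^\infty$ functions and for $C^\infty$ nonlinear programs with linearly independent active gradients. Corollary 3.9 recovers Theorem 1.2 with strong metric regularity and without the hypomonotonicity assumption.

## 2. Preliminaries

We write $B(x,r)$ and $B[x,r]$ for open and closed Euclidean balls, and $\operatorname{vol}$ for outer Lebesgue measure on $\mathbb R^n$. Symmetric matrices carry the semidefinite order. Put $V_\delta:=B(\bar x,\delta)\times B(0,\delta)$. The regular normal cone to a set $M$ at $p\in M$ is

$$\widehat N(M,p):=\{\nu:\ \langle\nu,p'-p\rangle\le o(\|p'-p\|)\ \text{for }p'\in M\},$$

and $N(M,p)$ is the limiting normal cone [15]. The symbol $\partial f$ may be read throughout either as the limiting subdifferential or, as in [20], as the Clarke subdifferential. The relation $z\in\partial^2f(p)(h)$ means that $(z,-h)\in N(\operatorname{gph}\partial f,p)$.

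A multifunction $F$ is *metrically $\psi$-regular* at $(\bar x,0)\in\operatorname{gph}F$ if, for some $\kappa,\tau>0$,

$$\psi(\kappa\, d(x,F^{-1}(u)))\le\tau\, d(u,F(x))\quad\text{for all }(x,u)\text{ near }(\bar x,0).$$

The regularity is *strong* if, in addition, there is $a>0$ such that $F^{-1}(u)\cap B(\bar x,a)$ is a singleton for all $u$ near $0$.

**Standing assumptions.** The function $\varphi$ is admissible, and $\varphi(t)/t\to0$ as $t\downarrow0$. The function $f$ is proper and lower semicontinuous on $\mathbb R^n$, and $\bar x\in\operatorname{dom}f$. We fix any $\rho\ge0$ and $R>0$ such that

$$f(y)>f(\bar x)-\tfrac\rho2\|y-\bar x\|^2\quad\text{whenever }0<\|y-\bar x\|\le R.\tag{2.1}$$

Such numbers exist exactly when $0$ is a proximal subgradient of $f$ at $\bar x$.

For $x\in B[\bar x,R]\cap\operatorname{dom}f$ let

$$T(x):=\{v:\ f(y)\ge f(x)+\langle v,y-x\rangle-\tfrac\rho2\|y-x\|^2\ \ \forall y\in B[\bar x,R]\},$$

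and let $T(x):=\emptyset$ for all other $x$. This is a local form of the level proximal subdifferential of [13, 17]. Put $\Gamma:=\operatorname{gph}T$ and $\Gamma_\delta:=\Gamma\cap V_\delta$. The set $\Gamma$ contains $(\bar x,0)$, and it is closed because $f$ is lower semicontinuous. Adding two defining inequalities gives

$$\langle v'-v,x'-x\rangle\ge-\rho\|x'-x\|^2\quad\forall(x,v),(x',v')\in\Gamma.\tag{2.2}$$

For $p\in\Gamma$ define, with $\inf\emptyset=+\infty$,

$$\mu(p):=\inf\{\langle z,h\rangle:\ \|h\|=1,\ (z,-h)\in\widehat N(\Gamma,p)\}.$$

Suppose that $f$ is prox-regular and subdifferentially continuous at $(\bar x,0)\in\operatorname{gph}\partial f$. This means that, for some $\rho_0,r_0>0$,

$$f(y)\ge f(x)+\langle v,y-x\rangle-\tfrac{\rho_0}2\|y-x\|^2\quad\forall y\in B(\bar x,r_0),\ (x,v)\in\operatorname{gph}\partial f\cap V_{r_0}.$$

Then any $\rho>\rho_0$ and $R\in(0,r_0)$ satisfy (2.1), and

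$$\Gamma\cap V_R=\operatorname{gph}\partial f\cap V_R.\tag{2.3}$$

So in this case $\mu$ is the lower bound of the regular coderivative of $\partial f$. The $\psi$-prox-regularity of [20] has $\psi(\|y-x\|)\|y-x\|$ in place of $\|y-x\|^2$. A convex admissible $\psi$ satisfies $\psi(t)\le\psi(1)t$ on $[0,1]$, so (2.3) is available under the hypotheses of Theorem 1.2.

Next we recall Minty's parametrization [15, Chapter 12]. For $\varepsilon>0$ put $\pi_\varepsilon(x,v):=x+v/\varepsilon$. Let $g:\mathbb R^n\to\mathbb R$ be convex and let $G:=\operatorname{gph}\partial g$. Then $\pi_\varepsilon$ maps $G$ bijectively onto $\mathbb R^n$, and

$$\|x'-x\|^2+\varepsilon^{-2}\|v'-v\|^2\le\|\pi_\varepsilon(x',v')-\pi_\varepsilon(x,v)\|^2\quad\text{on }G.\tag{2.4}$$

The inverse map is $y\mapsto(y-W_\varepsilon(y),\varepsilon W_\varepsilon(y))$, where $\varepsilon W_\varepsilon$ is the gradient of a Moreau envelope of $g$. The map $W_\varepsilon$ is monotone and nonexpansive. Its derivative exists almost everywhere, is symmetric, and satisfies $0\le\nabla W_\varepsilon\le I$. Since $\partial g$ is maximal monotone, [11, Theorem 2.1] gives

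$$\langle z,h\rangle\ge0\quad\text{whenever }p\in G\text{ and }(z,-h)\in N(G,p).\tag{2.5}$$

**Lemma 2.1.** *Let $\sigma>0$, and let $W$ be a Lipschitz gradient map on an open set $Y\subset\mathbb R^n$, with derivative $A$ at $y\in Y$. Put $P(y'):=(y'-W(y'),\sigma W(y'))$. If a set $M$ coincides with $P(Y)$ near $p:=P(y)$, then*

$$(z,-h)\in\widehat N(M,p)\iff(h,z)=((I-A)k,\sigma Ak)\ \text{ for some }k\in\mathbb R^n.$$

*If $M=\Gamma$, then $\mu(p)\ge0$ if and only if $0\le A\le I$, and $\mu(p)\ge\sigma$ if and only if $\frac12I\le A\le I$.*

*Proof.* The matrix $A$ is symmetric, and $P$ is Lipschitz with Lipschitz inverse $\pi_\sigma$. Hence the regular normals are the vectors orthogonal to the range of $\nabla P(y)$, that is, the pairs $(z,-h)$ with $(I-A)z=\sigma Ah$. Taking $k=h+z/\sigma$ gives the stated form, and the converse is clear.

Consequently $\mu(p)\ge c$ if and only if every eigenvalue $\alpha$ of $A$ satisfies $(1-\alpha)(\sigma\alpha-c(1-\alpha))\ge0$. Take $c=0$ and $c=\sigma$. □

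The word *definable* refers to a fixed o-minimal expansion of the real field [3]. We use definable choice, cell decomposition, and the inequality $\dim(\operatorname{cl}Z\setminus Z)<\dim Z$ for nonempty definable $Z$. The next lemma is a standard consequence.

**Lemma 2.2.** *For every definable family $(A_c)$ of subsets of $\mathbb R^n$ there is $\eta\in(0,1)$ with the following property. If $d(y,A_c)\le\eta$ for all $y\in B(0,1)$, then $A_c$ contains a ball of radius $\eta$.*

*Proof.* We claim that there is $\eta$ such that, for every $c$, some ball $B(y,2\eta)$ with $\|y\|<1$ misses the boundary $\operatorname{bd}A_c$. Otherwise choose definably a counterexample $c(\eta)$ for each $\eta\in(0,1)$. Each boundary has dimension less than $n$, so

$$Z:=\{(\eta,y):\ 0<\eta<1,\ y\in\operatorname{bd}A_{c(\eta)}\}$$

has dimension at most $n$. But $\operatorname{cl}Z\setminus Z$ contains $\{0\}\times B(0,1)$, a contradiction.

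A ball that meets $A_c$ and misses its boundary is contained in $A_c$, so the claim proves the lemma. □

## 3. Main results

In all proofs of this section we normalize $\bar x=0$ and $f(0)=0$. We first reduce the problem to convex functions.

**Definition 3.1.** A *convex model* of $f$ is a pair $(g,a)$, with $g:\mathbb R^n\to\mathbb R$ convex and $a>0$, such that $G:=\operatorname{gph}\partial g$ satisfies

$$G\cap V_a=\Gamma_a,\qquad g\le f\ \text{on }B(\bar x,a),\qquad g(x)=f(x)\ \text{for }(x,v)\in\Gamma_a.$$

This is Rockafellar's variational convexity [12], written for $T$. Under (2.3), the equivalence in the next proposition is due to Khanh, Mordukhovich and Phat [7]; see also [6]. Our proof uses Moreau envelopes as in [7], and the construction of $g$ from [12].

**Proposition 3.2.** *The function $f$ has a convex model if and only if $\mu\ge0$ on $\Gamma_\delta$ for some $\delta>0$. Both statements hold if $f$ has $\varphi$-SLWP at $\bar x$. In that case the map $\Theta$ in (1.1) is continuous, and every convex model satisfies $(\partial g)^{-1}(u)=\{\Theta(u)\}$ for $u$ near $0$.*

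*Proof.* If a convex model exists, then $\mu\ge0$ on $\Gamma_a$ by (2.5). For the remaining assertions let $\sigma:=4\rho+1$. By (2.2),

$$\tfrac12\|x'-x\|^2+\sigma^{-2}\|v'-v\|^2\le\|\pi_\sigma(x',v')-\pi_\sigma(x,v)\|^2\quad\text{on }\Gamma.\tag{3.1}$$

Thus $\pi_\sigma|_\Gamma$ has a Lipschitz inverse $P(y)=(x(y),v(y))$, with $P(0)=(0,0)$.

*Step 1.* Suppose that $\pi_\sigma(\Gamma)$ contains an open ball $Y$ centered at $0$ and that, for some $b>0$,

$$f(x')\ge f(x(y))+\langle v(y),x'-x(y)\rangle\quad\forall x'\in B(0,b),\ y\in Y.\tag{3.2}$$

We show that a convex model exists. Shrink $Y$ so that $x(Y)\subset B(0,b)$. For $x'\in\mathbb R^n$, let $g(x')$ be the supremum over $y\in Y$ of the right side of (3.2). The slopes are bounded and $g(0)\le0$, so $g$ is finite and convex. Moreover $g\le f$ on $B(0,b)$, $g(x(y))=f(x(y))$, and $P(Y)\subset G$.

Choose $a\in(0,b]$ with $\pi_\sigma(V_a)\subset Y$. Since $\pi_\sigma$ is injective on both $G$ and $\Gamma$, we have $G\cap V_a=P(Y)\cap V_a=\Gamma_a$.

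*Step 2.* Suppose that $\mu\ge0$ on $\Gamma_\delta$. By (3.1) and the closedness of $\Gamma$, the function $\|\pi_\sigma(\cdot)-y\|^2$ has a minimizer $p$ on $\Gamma$. As $\|\pi_\sigma(p)\|\le2\|y\|$, we have $p\in\Gamma_\delta$ for small $y$. With $h:=\pi_\sigma(p)-y$, minimality gives $(-\sigma h,-h)\in\widehat N(\Gamma,p)$. Since $\mu(p)\ge0$, this forces $h=0$. Thus $P$ is defined on a ball $B(0,2b)$ with $0<b\le R$.

On this ball let

$$e(y):=\min_{\|x'\|\le R}\{f(x')+\tfrac\sigma2\|x'-y\|^2\}.$$

Since $v(y)=\sigma(y-x(y))\in T(x(y))$ and $\sigma>\rho$, the minimum is attained at $x(y)$. Hence

$$e(y')\le e(y)+\langle v(y),y'-y\rangle+\tfrac\sigma2\|y'-y\|^2.$$

Exchanging $y$ and $y'$ and using the continuity of $v(\cdot)$, we get $\nabla e=v$. Lemma 2.1, with $W=v/\sigma$, gives $\nabla^2e\ge0$ almost everywhere. As $\nabla e$ is Lipschitz, $e$ is convex on $B(0,2b)$.

Let $\|x'\|<b$, $\|y\|<b$ and $(x,v)=P(y)$. Then $\|v\|/\sigma<b$ by (3.1), and

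$$f(x')+\frac{\|v\|^2}{2\sigma}\ge e\Big(x'+\frac v\sigma\Big)\ge e(y)+\langle v,x'-x\rangle=f(x)+\frac{\|v\|^2}{2\sigma}+\langle v,x'-x\rangle.$$

This is (3.2), so Step 1 applies.

*Step 3.* Suppose that (1.1) holds. Adding two instances of it yields

$$2\varphi(\kappa\|\Theta(u)-\Theta(u')\|)\le\tau\langle u-u',\Theta(u)-\Theta(u')\rangle.\tag{3.3}$$

So $\Theta$ is monotone. Since it is bounded and $\varphi$ is admissible, it is also continuous.

Fix $0<b<\min\{r,R\}$. By (2.1) and lower semicontinuity, there is $c>0$ such that $f(x')+\frac\rho2\|x'\|^2\ge c$ for $b\le\|x'\|\le R$. Choose $\eta>0$ so that $\|\Theta(u)\|<b$ and $R\|u\|+\rho R\|\Theta(u)\|\le c$ for $\|u\|\le\eta$. For such $x'$ and $u$, the inequality $f_u(\Theta(u))\le0$ gives

$$f(\Theta(u))+\langle u,x'-\Theta(u)\rangle-\tfrac\rho2\|x'-\Theta(u)\|^2\le c-\tfrac\rho2\|x'\|^2\le f(x').$$

For $\|x'\|<b$, (1.1) gives $f(x')\ge f(\Theta(u))+\langle u,x'-\Theta(u)\rangle$. Therefore $(\Theta(u),u)\in\Gamma$.

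If $\|y\|<\eta/\sigma$, then $\langle\Theta(u)+u/\sigma-y,u\rangle>0$ on the sphere $\|u\|=\eta$. By Brouwer's theorem, $y=\pi_\sigma(\Theta(u),u)$ for some $u\in B(0,\eta)$. So Step 1 applies again.

Finally, let $(g,a)$ be any convex model. Then $u\in\partial g(\Theta(u))$ for all small $u$. If also $u\in\partial g(x')$, monotonicity gives $\langle k,\Theta(u+\lambda k)-x'\rangle\ge0$ for every $k$ and all small $\lambda>0$. Letting $\lambda\downarrow0$ shows that $x'=\Theta(u)$. □

The next lemma is a form of the duality between growth and tilt stability (cf. [19]). We prove it because $\varphi$ need not be convex here.

**Lemma 3.3.** *Let $(g,a)$ be a convex model. Then $f$ has $\varphi$-SLWP at $\bar x$ if and only if there are $\kappa,\tau,L,\delta>0$ such that, for all $(x,v)\in\Gamma_\delta$, $(x',v')\in G$ and $t\in(0,\delta)$,*

$$\|v'-v\|\le\tau\varphi(\kappa t)/t\ \Longrightarrow\ \|x'-x\|\le Lt.\tag{3.4}$$

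*One may always take $L=1$.*

*Proof.* Replacing $t$ by $t/L$ and changing the other constants reduces (3.4) to the case $L=1$.

Assume $\varphi$-SLWP, with $\kappa,\tau$ as in (3.3), and let $\|v'-v\|\le\varphi(\kappa t)/(\tau t)$. For small $\delta$, Proposition 3.2 gives $x=\Theta(v)$ and $x'=\Theta(v')$. If $\|x'-x\|>t$, then some $u$ on the segment $[v,v']$ satisfies $\|\Theta(u)-x\|=t$. Now (3.3) gives $2\varphi(\kappa t)\le\varphi(\kappa t)$, which is impossible.

Conversely, assume (3.4) with $L=1$ and $\delta\le a$. Put $s(t):=\tau\varphi(\kappa t)/t$. Let $(x,v)\in\Gamma_\delta$, $t\in(0,\delta)$ and $\|v'-v\|\le s(t)$. We claim that

$$(\partial g)^{-1}(v')\cap B[x,t]\ne\emptyset.\tag{3.5}$$

For $\lambda>0$, Minty's parametrization provides $(x_\lambda,v_\lambda)\in G$ with $v_\lambda+\lambda(x_\lambda-x)=v'$. By (2.4), $\|v_\lambda-v\|\le\|v'-v\|$, so $\|x_\lambda-x\|\le t$. Any cluster point of $x_\lambda$ as $\lambda\downarrow0$ lies in the set (3.5).

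Apply (3.5) at $(0,0)$ with $t=\delta/2$. For small $u$ this gives $\Theta(u)$ with $(\Theta(u),u)\in\Gamma_\delta$, and we take $\Theta(0)=0$. Write $x=\Theta(u)$ and let $y\in B(0,\delta)\setminus\{x\}$. Put

$$t:=\|y-x\|/2,\qquad v':=u+s(t)\frac{y-x}{\|y-x\|}.$$

Take $x'$ in the set (3.5). Then

$$\begin{aligned}f(y)\ge g(y)&\ge g(x')+\langle v',y-x'\rangle\\&\ge g(x)+\langle u,y-x\rangle+\langle v'-u,y-x'\rangle\\&\ge f(x)+\langle u,y-x\rangle+t\,s(t).\end{aligned}$$

Since $t\,s(t)=\tau\varphi(\kappa\|y-x\|/2)$, this proves $\varphi$-SLWP. □

We now introduce the quantity in terms of which the characterization is stated.

**Definition 3.4.** Let $p=(x,v)\in\Gamma$ and $t,\varepsilon>0$. We call $B[x,t]\times B[v,\varepsilon t]$ a *window*, and we put

$$C(p,t,\varepsilon):=\{p'\in\Gamma\cap(B[x,t]\times B[v,\varepsilon t]):\ \mu(p')\ge\varepsilon\},$$

$$D(p,t,\varepsilon):=\frac{\operatorname{vol}\big(\pi_\varepsilon(C(p,t,\varepsilon))\cap B(\pi_\varepsilon(p),t)\big)}{\operatorname{vol}B(0,t)}\in[0,1].$$

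Given $\kappa,\tau>0$, we write

$$\varepsilon(t):=\tau\varphi(\kappa t)/t^2.$$

Note that $t\,\varepsilon(t)\to0$ as $t\downarrow0$, so the corresponding windows shrink to a point.

**Lemma 3.5.** *Let $(g,a)$ be a convex model. Suppose that there are $\kappa,\tau,K,\beta,\delta>0$ with the following property. For all $p\in\Gamma_\delta$ and $t\in(0,\delta)$, with $\varepsilon=\varepsilon(t)$, the mean value of $\nabla W_\varepsilon$ over $B(\pi_\varepsilon(p),Kt)$ is at least $\beta I$. Then $f$ has $\varphi$-SLWP at $\bar x$.*

*Proof.* We may assume that $\delta\le a$. Put $\ell:=Kt$ and $\lambda_0:=4\ell/\beta$. Take $t$ so small that $\lambda_0<\delta/2$ and $\varepsilon\lambda_0<\delta/2$. Let $(x,v)\in\Gamma_{\delta/2}$ and $y:=\pi_\varepsilon(x,v)$. By (2.4), $B[y,\lambda_0]\subset\pi_\varepsilon(\Gamma_\delta)$.

Let $\overline W(y')$ be the mean of $W_\varepsilon$ over $B(y',\ell)$. Then $\|\overline W-W_\varepsilon\|\le\ell$ everywhere, and $\nabla\overline W\ge\beta I$ on $B[y,\lambda_0]$. So every unit vector $k$ satisfies

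$$\langle W_\varepsilon(y+\lambda_0k)-W_\varepsilon(y),k\rangle\ge\beta\lambda_0-2\ell=2\ell.$$

Since $W_\varepsilon$ is monotone, it follows that $\|W_\varepsilon(y')-W_\varepsilon(y)\|\ge2\ell$ whenever $\|y'-y\|\ge\lambda_0$.

Now let $(x',v')\in G$ with $\|v'-v\|\le\varepsilon\ell$, and put $y':=\pi_\varepsilon(x',v')$. Then $\|W_\varepsilon(y')-W_\varepsilon(y)\|\le\ell$, so $\|x'-x\|\le\|y'-y\|<\lambda_0$. This is (3.4), with $K\tau$ in place of $\tau$ and $L=4K/\beta$. □

The following theorem is our main result.

**Theorem 3.6.** *Under the standing assumptions, the following statements are equivalent.*

(i) *$f$ has $\varphi$-SLWP at $\bar x$.*

(ii) *For some $\theta\in(0,1)$ there are $\kappa,\tau,\delta>0$ such that*

$$\mu(p)\ge0\quad\text{and}\quad D\Big(p,t,\frac{\tau\varphi(\kappa t)}{t^2}\Big)\ge\theta\qquad\forall p\in\Gamma_\delta,\ t\in(0,\delta).\tag{3.6}$$

(iii) *For every $\theta\in(0,1)$ there are $\kappa,\tau,\delta>0$ such that (3.6) holds.*

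*If $\varphi$ is convex, these statements imply that $T$ is strongly metrically $\varphi'_+$-regular at $(\bar x,0)$. Under (2.3), the same then holds for $\partial f$.*

*Proof.* By Proposition 3.2, each of the three statements provides a convex model $(g,a)$, and $\mu\ge0$ on $\Gamma_a$. Suppose that the window of $(p,t,\varepsilon)$ lies in $V_a$, and put $B:=B(\pi_\varepsilon(p),t)$. By (2.4), the point of $G$ corresponding to any $y\in B$ lies in this window. Lemma 2.1 therefore gives

$$D(p,t,\varepsilon)=\frac{\operatorname{vol}E}{\operatorname{vol}B},\qquad E:=\{y\in B:\ \nabla W_\varepsilon(y)\text{ exists and is}\ \ge\tfrac12I\}.\tag{3.7}$$

For fixed $\kappa,\tau$ and small $\delta$, this applies to all the windows in (3.6).

(iii)⇒(ii) is trivial.

(ii)⇒(i). Since $\nabla W_\varepsilon\ge0$ almost everywhere, (3.7) shows that its mean over $B$ is at least $\frac\theta2I$. Apply Lemma 3.5 with $K=1$.

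(i)⇒(iii). Let (3.4) hold with $L=1$ and constants $\kappa_0,\tau_0,\delta_0$. Given $\theta$, put

$$\eta:=\frac{1-\theta}{2n},\qquad\kappa:=\eta\kappa_0,\qquad\tau:=\frac{\tau_0}\eta.$$

Take $\delta\le\delta_0$ small, $p=(x,v)\in\Gamma_\delta$, $t\in(0,\delta)$ and $\varepsilon=\varepsilon(t)$. At scale $\eta t$, (3.4) reads

$$(x',v')\in G,\quad\|v'-v\|\le\varepsilon t\ \Longrightarrow\ \|x'-x\|\le\eta t.$$

By (2.4), the Lipschitz field $X(y):=y-W_\varepsilon(y)-x$ thus satisfies $\|X\|\le\eta t$ on the closure of $B$. The divergence theorem gives

$$\int_B\operatorname{tr}(I-\nabla W_\varepsilon)=\int_B\operatorname{div}X\le\eta t\cdot\frac nt\operatorname{vol}B.$$

The matrix $I-\nabla W_\varepsilon$ is positive semidefinite almost everywhere. At almost every point of $B\setminus E$ it has an eigenvalue greater than $\frac12$. Hence

$$\operatorname{vol}(B\setminus E)\le2n\eta\operatorname{vol}B=(1-\theta)\operatorname{vol}B,$$

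and (3.6) follows from (3.7).

For the last assertion let $F=T$, or $F=\partial f$ under (2.3). Decrease $a$ so that $\operatorname{gph}F\cap V_a=G\cap V_a$. By Proposition 3.2, there is $b\in(0,a)$ with $F^{-1}(u)\cap B(0,a)=\{\Theta(u)\}$ for $\|u\|<b$. Let $\kappa,\tau$ now be as in (3.3). For $(x,u)$ near $(0,0)$ put $d:=\|x-\Theta(u)\|$. It suffices to show that

$$\kappa\,\varphi'_+(\kappa d/2)\le\tau\|u-v\|\quad\forall v\in F(x).$$

If $\|v\|<b$, then $x=\Theta(v)$, and the inequality follows from (3.3) and $2\varphi(\kappa d)\ge\kappa d\,\varphi'_+(\kappa d/2)$. If $\|v\|\ge b$ and $\|u\|<b/2$, the right side is at least $\tau b/2$. The left side tends to $0$ as $(x,u)\to(0,0)$, because $\varphi'_+(0)=0$ and $\varphi'_+(t)\le\varphi(2t)/t$. □

The implication (i)⇒(iii) is related to Slodkowski's theorem [16]; see also [2]. That theorem derives a lower density for a second derivative bound of a convex function from such a bound at one point. Here the bound varies with the scale, and the density condition is also sufficient.

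We next show that, for the functions usually met in optimization, no measure needs to be computed.

**Definition 3.7.** The set $\Gamma$ is *smoothly definable* at $(\bar x,0)$ if there are a $C^\infty$ diffeomorphism $\Phi$ from an open neighborhood $O$ of $(\bar x,0)$ onto an open subset of $\mathbb R^{2n}$, and a definable set $\Sigma$, such that $\Phi(\Gamma\cap O)=\Sigma\cap\Phi(O)$.

For example, let $f=f_0+f_1\circ F$ with $0\in\partial f(\bar x)$. Suppose that $f_0$ and $F:\mathbb R^n\to\mathbb R^m$ are $C^\infty$, that $\nabla F(\bar x)$ is surjective, and that $f_1$ is lower semicontinuous, convex and definable. Then (2.3) holds for suitable $\rho,R$ by [15, Proposition 13.32]. Complete $F$ to a local diffeomorphism $J$. By the chain rule,

$$\Phi(x,v):=\big(J(x),\nabla J(x)^{-\top}(v-\nabla f_0(x))\big)$$

carries $\operatorname{gph}\partial f$ locally onto the subdifferential graph of $(w,w')\mapsto f_1(w)$. So $\Gamma$ is smoothly definable. This covers $C^\infty$ functions, and $C^\infty$ nonlinear programs with linearly independent active gradients.

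**Theorem 3.8.** *In addition to the standing assumptions, suppose that one of the following holds:*

(a) *the restriction of $f$ to $B[\bar x,R]$ is definable;*

(b) *$\Gamma$ is smoothly definable at $(\bar x,0)$, and $\varphi(t)=t^q$ with $q\ge2$.*

*Then $f$ has $\varphi$-SLWP at $\bar x$ if and only if there are $\kappa,\tau,\delta>0$ such that*

$$\mu(p)\ge0\quad\text{and}\quad C\Big(p,t,\frac{\tau\varphi(\kappa t)}{t^2}\Big)\ne\emptyset\qquad\forall p\in\Gamma_\delta,\ t\in(0,\delta).\tag{3.8}$$

*The same is true if $\mu$ is defined with the limiting normal cone.*

*Proof.* Necessity follows from Theorem 3.6. Assume (3.8), take a convex model $(g,a)$, and decrease $\delta$ so that $\delta\le a$. In case (a) put $\Phi:=\mathrm{id}$, $\Sigma:=\Gamma$ and $m:=1$. In case (b) take $\Phi,\Sigma$ from Definition 3.7 and fix an integer $m\ge q$. Write $\pi:=\pi_1$, so that $\|\pi\|=\sqrt2$. For $M\subset\mathbb R^{2n}$ and $c>0$ let

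$$M^{[c]}:=\{\zeta\in M:\ \|z\|\ge c\|h\|\ \text{for all }(z,-h)\in\widehat N(M,\zeta)\}.$$

As $P$ runs over the polynomial maps $\mathbb R^{2n}\to\mathbb R^{2n}$ of degree at most $m$, the sets

$$A_P:=\pi\big((P^{-1}(\Sigma))^{[1/2]}\cap B(0,3)\big)$$

form a definable family. Take $\eta$ for this family from Lemma 2.2, and put $\gamma:=\min\{\eta/4,1/20\}$.

*Step 1: rescaling.* Let $p=(x,v)\in\Gamma_{\delta'}$ and $t\in(0,\delta')$, where $\delta'\le\delta$ will be small. Put $\varepsilon:=\varepsilon(t)$, $\ell:=4t/\eta$ and

$$\Lambda(x',v'):=\Big(\frac{x'-x}{\ell},\frac{v'-v}{\varepsilon\ell}\Big).$$

For small $\delta'$ we have $\Lambda^{-1}(B(0,4))\subset V_\delta$. The set $\widetilde G:=\Lambda(G)$ equals $\{(y-\widetilde W(y),\widetilde W(y)):y\in\mathbb R^n\}$, where

$$\widetilde W(y):=\ell^{-1}\big(W_\varepsilon(\pi_\varepsilon(p)+\ell y)-W_\varepsilon(\pi_\varepsilon(p))\big).$$

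By (2.4), $(\pi|_{\widetilde G})^{-1}$ is nonexpansive. A regular normal $(z,-h)$ to $G$ corresponds to the regular normal $(\ell z,-\varepsilon\ell h)$ to $\widetilde G$. Hence

$$p'\in\Gamma_a,\quad\mu(p')\ge\varepsilon\ \Longrightarrow\ \Lambda(p')\in\widetilde G^{[1]}.\tag{3.9}$$

*Step 2: a definable approximation.* Let $Q$ be the Taylor polynomial of $\Phi$ of degree $m$ at $p$. Put

$$P:=Q\circ\Lambda^{-1},\qquad M:=P^{-1}(\Sigma),\qquad H:=\Lambda\circ\Phi^{-1}\circ P.$$

In case (a), $H$ is the identity. In case (b), $\Phi^{-1}\circ Q$ agrees with the identity to order $m$ at $p$, with uniformly bounded derivatives of order $m+1$ nearby. Since $\varepsilon=\tau\kappa^qt^{q-2}$ is bounded, Taylor's theorem shows that $H$ is defined on $B(0,3)$ for small $\delta'$, and

$$\|H-\mathrm{id}\|_{C^1(B(0,3))}=O(\ell^m/\varepsilon)=O(t^{m+2-q})$$

uniformly in $p$.

We may therefore assume that $\|H-\mathrm{id}\|\le\gamma$ and $\|\nabla H-I\|\le\gamma$ on $B(0,3)$. Then $H$ is a diffeomorphism of $B(0,3)$ onto an open set containing $B(0,2)$, and $H^{-1}$ is $(1-\gamma)^{-1}$-Lipschitz. For $\zeta\in B(0,3)$, we have $\zeta\in M$ if and only if $H(\zeta)\in\widetilde G$. At such points,

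$$\widehat N(M,\zeta)=\nabla H(\zeta)^\top\widehat N(\widetilde G,H(\zeta)).$$

Multiplication by $\nabla H(\zeta)^\top$ moves $(z,-h)$ by at most $\frac1{10}\max\{\|z\|,\|h\|\}$. It thus turns $\|z\|\ge\|h\|$ into $\|z'\|\ge\frac12\|h'\|$, and $\|z\|<\frac14\|h\|$ into $\|z'\|<\frac12\|h'\|$. Consequently

$$H(\zeta)\in\widetilde G^{[1]}\ \Longrightarrow\ \zeta\in M^{[1/2]}\ \Longrightarrow\ H(\zeta)\in\widetilde G^{[1/4]}.\tag{3.10}$$

*Step 3: from points to volume.* Let $\|y\|<1$. Then $y=\pi(\Lambda p')$ for some $p'\in G$ with $\|\Lambda p'\|<1$, so $p'\in\Gamma_\delta$. By (3.8) there is $p''\in C(p',t,\varepsilon)$. Both components of $\Lambda p''-\Lambda p'$ have norm at most $t/\ell=\eta/4$. Hence $\|\Lambda p''\|<2$ and $\|\pi(\Lambda p'')-y\|\le\eta/2$.

By (3.9) and (3.10), the point $\zeta:=H^{-1}(\Lambda p'')$ lies in $M^{[1/2]}$, and

$$\|\pi(\zeta)-y\|\le\eta/2+\sqrt2\gamma\le\eta.$$

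By Lemma 2.2, $A_P$ contains a ball of radius $\eta$.

Let $A':=\pi(H(M^{[1/2]}\cap B(0,3)))$, a subset of $B(0,5)$. The map $\pi\circ H^{-1}\circ(\pi|_{\widetilde G})^{-1}$ is $2$-Lipschitz and sends $A'$ onto $A_P$. Therefore

$$\operatorname{vol}A'\ge2^{-n}\operatorname{vol}B(0,\eta).$$

By (3.10) and Lemma 2.1, at almost every point of $A'$ each eigenvalue $\alpha\in[0,1]$ of $\nabla\widetilde W$ satisfies $\alpha\ge(1-\alpha)/4$, that is, $\alpha\ge1/5$. So the mean of $\nabla W_\varepsilon$ over $B(\pi_\varepsilon(p),5\ell)$ is at least $\frac15(\eta/10)^nI$. Lemma 3.5, with $K=20/\eta$, gives $\varphi$-SLWP.

*Step 4: limiting normals.* Using the limiting cone can only decrease $\mu$, so sufficiency persists. For necessity, nonnegativity follows from (2.5).

Near the reference point, $\Gamma$ is homeomorphic to an open subset of $\mathbb R^n$, so $\Sigma$ has dimension $n$ there. Outside a definable subset of smaller dimension, $\Sigma$ is locally a $C^1$ manifold. The locally Lipschitz map $\pi_\varepsilon\circ\Phi^{-1}$ sends that subset to a null set. Hence (3.6), with $\delta$ small, provides a point of $C(p,t,\varepsilon)$ near which $\Gamma$ is a $C^1$ manifold. The two normal cones agree at that point. □

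We now return to condition (1.2).

**Corollary 3.9.** *Let $\psi$ be a convex admissible function, let $\varphi(t)=\int_0^t\psi$, and let $f$ satisfy the standing assumptions. Suppose that there are $\kappa,r>0$ such that*

$$\kappa\|h\|^2\psi'_+\big(\min\{r,d(x,T^{-1}(v-h))\}\big)\le\langle z,h\rangle\tag{3.11}$$

*whenever $(x,v)\in\Gamma_r$, $\|h\|<r$ and $(z,-h)\in\widehat N(\Gamma,(x,v))$. Then statements* (i)–(iii) *of Theorem 3.6 hold, and $T$ is strongly metrically $\psi$-regular at $(\bar x,0)$.*

*In particular, the $\xi$-D-hypomonotonicity assumption in Theorem 1.2 can be deleted, and the metric regularity there is strong.*

*Proof.* By homogeneity of the normal cone, $\mu\ge0$ on $\Gamma_r$. Take a convex model with $a\le r$, and choose $t_0>0$ with $2t_0<a/4$ and $\kappa\psi(t_0)<a/4$. We claim that, for $(x_0,v_0)\in\Gamma_{a/2}$ and $0<t<t_0$,

$$s:=\|v_1-v_0\|\le\kappa\psi(t)/4\ \Longrightarrow\ T^{-1}(v_1)\cap B[x_0,2t]\ne\emptyset.\tag{3.12}$$

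If this fails, then $s>0$. Let $(x,v)$ minimize $\|v-v_1\|+st^{-2}\|x-x_0\|^2$ over $\Gamma$. Comparison with $(x_0,v_0)$ gives $\|x-x_0\|\le t$ and $\|v-v_1\|\le s$. Thus $(x,v)\in\Gamma_a$ and $d(x,T^{-1}(v_1))\ge t$. In particular $h:=v-v_1\ne0$.

By minimality, $(z,-h)\in\widehat N(\Gamma,(x,v))$ for $z:=-2st^{-2}\|h\|(x-x_0)$. Now (3.11) gives $\kappa\psi(t)\le\kappa t\psi'_+(t)\le2s$, a contradiction. This proves (3.12).

Next we show that $(\partial g)^{-1}(v_0)=\{x_0\}$ for $(x_0,v_0)\in\Gamma_{a/2}$, by Kenderov's argument (cf. [19, Lemma 4.2]). Let $v_0\in\partial g(x')$. By (3.12) there are points $x_\lambda\to x_0$, as $\lambda\downarrow0$, with $(x_\lambda,v_0+\lambda(x'-x_0))\in\Gamma_a\subset G$. Monotonicity gives $\langle x'-x_0,x_\lambda-x'\rangle\ge0$, and in the limit $x'=x_0$.

If $(x_0,v_0)\in\Gamma_{a/4}$, the pair provided by (3.12) lies in $\Gamma_{a/2}$. Its first component is then the only element of $(\partial g)^{-1}(v_1)$. Since $\varphi(t)/t\le\psi(t)$, this gives (3.4) with $L=2$. Lemma 3.3 and Theorem 3.6 now apply.

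Under the hypotheses of Theorem 1.2, choose $\rho,R$ so that (2.3) holds. For small $r$, the truncated distance in (3.11) is the same for $T$ and for $\partial f$. So (1.2) implies (3.11). □

**Remark 3.10.** Suppose that (3.11) holds and that $T(\bar x)=\{0\}$, as is the case when $f$ is differentiable at $\bar x$. Since $\Gamma$ is closed, there is $c\in(0,r)$ such that $\Gamma$ contains no pair $(x',v')$ with $\|x'-\bar x\|\le2c$ and $r/4\le\|v'\|\le3r/4$. Taking $\|h\|=r/2$ in (3.11) gives $\mu\ge\kappa\psi'_+(c)>0$ near $(\bar x,0)$. Then $D=1$ for all small windows near $(\bar x,0)$ with $\varepsilon=\kappa\psi'_+(c)$, and $f$ has $t^2$-SLWP. For such functions, Theorem 1.2 therefore applies only to tilt-stable minimizers.

We close with four examples that explain the form of Theorems 3.6 and 3.8.

**Example 3.11** (the shape of the window matters). Consider

$$f_1(x)=x_1^2+x_2^4,\qquad f_2(x)=x_2^2(1+x_1^2).$$

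Both are convex near $\bar x=0$, and for both $\mu$ is comparable to $x_2^2$. Without the restriction $\|v'-v\|\le\varepsilon t$, both would satisfy (3.8) for $\varphi(t)=t^4$.

For $f_1$ take $\varepsilon=12t^2$. If $|x_2|\ge t$, then $p$ itself lies in $C(p,t,\varepsilon)$. Otherwise move $x_2$ to the nearer of $\pm t$, which changes the gradient by at most $4t^3\le\varepsilon t$. So $f_1$ has $t^4$-SLWP.

For $f_2$, a point of $\Gamma$ in the window at the origin has $|x_2|\le\varepsilon t/2$. Hence $\mu\le2x_2^2<\varepsilon$ as soon as $\varepsilon t^2<2$, and (3.8) fails for every $\varphi$. Indeed, $f_2$ vanishes on a line.

**Example 3.12** (one point per window is not enough in general). Let $U\subset\mathbb R$ be open and dense, with $\operatorname{vol}(U\cap(-t,t))=O(t^k)$ as $t\downarrow0$ for every $k$. Define a convex $C^{1,1}$ function by $f(0)=f'(0)=0$ and $f''=\mathbf 1_U$ almost everywhere. Then $\mu=1$ over $U$, so (3.8) holds for $\varphi(t)=t^2$. But $f(x)=O(|x|^k)$ for every $k$, so $f$ has $t^q$-SLWP at $0$ for no $q$.

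**Example 3.13** (Theorem 3.6 needs regular normals). Let $(r_k)$ enumerate the rationals in $[-1,1]$, and put

$$S(v):=v+\sum_{k\ge1}2^{-k}(v-r_k)^{1/3}.$$

Let $f'=S^{-1}$ and $\bar x=S(0)$. Then $f$ is convex and $C^{1,1}$. Since $S$ is locally Hölder of order $1/3$, Lemma 3.3 gives $t^4$-SLWP. However, $f''(S(r_k))=0$ for all $k$. Hence $0\in\partial^2f(p)(1)$ at every $p\in\operatorname{gph}\partial f$ near $(\bar x,0)$.

**Example 3.14** (in general $T$ cannot be replaced by $\partial f$; cf. [5, Section 4]). Let $f$ equal $\|x\|^2$ on the coordinate axes of $\mathbb R^2$ and $+\infty$ elsewhere. The graph of its limiting subdifferential is the union of the subdifferential graphs of two strongly convex functions. Computed for this graph, $\mu\ge2$ everywhere and $D=1$ for all $\varepsilon\le2$. Yet every tilt $u=(s,s)$ with $s\ne0$ produces two minimizers, so $f$ has $\varphi$-SLWP at $0$ for no $\varphi$.
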